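# The Exact Worst-Case Threshold for Separating Global, Local, and Sparse Components by Convex Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much rank and how much corruption principal component pursuit (PCP) can tolerate when the signal is deterministic. The low-rank matrix is any $n\times n$ matrix with delocalized singular subspaces. The errors have arbitrary fixed signs and arbitrary sizes, and only their locations are random. Let $r$ be the rank and $\mu$ the incoherence.

PCP recovers every such matrix exactly when $\mu^2r/n$ is below an explicit constant $\rho_*$, and fails on some of them when it is above. For $r=o(n)$ we find the exact limits on both the corruption rate and $\mu^2r/n$. In particular, we identify the optimal corruption constant in the theorem of Candès, Li, Ma, and Wright for square matrices.

As a consequence, the shared, unique, and sparse components of many sources can be separated exactly at linear rank under a constant fraction of errors, for any condition number and any positive misalignment. Both directions of the proof come from time averages of one stationary iteration.

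## 1 Introduction

Data from related sources often contain features common to all sources, features particular to each, and gross errors. Shi, Fattahi, and Al Kontar (2024) showed that these three components can be separated. Their guarantee allows a corruption rate of order $\theta/(\mu^4r^2)$, divided by a large power of the condition number, where $\theta$ measures misalignment. They asked what the true limits on these parameters are.

With a single source, the problem is robust PCA. Candès et al. (2011) proved that PCP succeeds when the errors are randomly located, their rate is below an unspecified constant, and $\mu^2r\le cn/\log^2n$. Their simulations show an abrupt transition at rank proportional to $n$. The theory of such transitions, however, relies on Gaussian measurements or random rotations, and a fixed incoherent matrix supplies neither.

> **Question:** What is the exact range of rank, incoherence, and corruption rate in which convex programming separates the components of every admissible signal?

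We answer this question for PCP.

## 2 Problem Statement

Source $i\in[N]$ has an $n\times n$ matrix

$$M_{(i)}=L_{(i)}+S_{(i)},\qquad L_{(i)}=U_gV_{(i),g}^T+U_{(i),l}V_{(i),l}^T,\qquad U_g^TU_{(i),l}=0.\tag{1}$$

We assume that the column space of $L_{(i)}$ is that of $[U_g,U_{(i),l}]$. Some entries may be unobserved. All factors are deterministic, and the nonzero singular values are unrestricted. The goal is to recover the shared part, the unique part, and the observed entries of $S_{(i)}$. We drop the index $i$ when discussing one source.

### 2.1 Challenges

*Challenge 1: The signal has no symmetry.* A sharp dual certificate must be nonlinear in both the entries and the singular values. Its law has to be computed from the error locations alone.

*Challenge 2: Every row matters.* Asymptotic calculations control averages, but one bad row can prevent exact recovery. For a deterministic signal, we cannot assume that all rows behave alike.

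### 2.2 Summary of Contributions

**Sharp thresholds.** Theorem 5 gives matching conditions for success and failure, with no logarithmic loss in $\mu^2r$ and no unspecified constant in the thresholds.

**Three components.** Corollary 6 separates the components in (1) without an initialization or an oracle for a nonconvex subproblem.

**Certificates by averaging.** We construct certificates and descent directions from an iteration that need not converge. We then turn average control into exact recovery.

Section 3 reviews earlier work. Sections 4 and 5 give the conditions and the algorithm, and Section 6 states the results. The appendices contain the proofs.

## 3 Related Work

**Robust PCA.** For adversarial error locations, the tolerable rate under incoherence alone has order $1/(\mu^2r)$ (Chandrasekaran et al., 2011; Hsu et al., 2011; Netrapalli et al., 2014). For random locations, the closest result is that of Candès et al. (2011). It was extended by Ganesh et al. (2010) and Chen et al. (2013). Yan et al. (2026) obtained the optimal order of the sample size for incoherent matrix completion. None of these results locates a transition.

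**Phase transitions.** Donoho et al. (2013), McCoy and Tropp (2014), and Amelunxen et al. (2014) describe transitions under Gaussian measurements or a random rotation of the whole matrix space. He et al. (2026) derive recovery conditions at linear rank from a conjectured state evolution.

**Message passing.** Our iteration uses the divergence-free steps of Ma and Ping (2017) and Rangan et al. (2019). Bayati et al. (2015) built dual certificates by message passing. Dudeja et al. (2023) and Gorini et al. (2026) prove universality for vector iterations with semirandom or deterministic matrices. Here we also need a nonlinear spectral step.

**Joint and individual features.** Model (1) is the one studied by Shi et al. (2024), following Lock et al. (2013). Their theorem allows adversarial error locations, so ours does not contain it. Our subspace intersection step is that of Feng et al. (2018).

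## 4 Identifiability Conditions

Let $L=U\Sigma V^T$ have rank $r$, and put

$$R=\sqrt n\,UV^T,\qquad P=I-UU^T,\qquad Q=I-VV^T.$$

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_\infty$ for the largest absolute entry. All statements concern sequences with $n\to\infty$.

### 4.1 Sparsity

**Definition 1 (random sparsity).** Fix signs $\sigma_e\in\{\pm1\}$ for the entries $e\in[n]^2$. They may depend on $L$. Independently, each entry is missing, clean, or corrupted with probabilities

$$q_0=1-p,\qquad q_1=p(1-\alpha),\qquad q_2=p\alpha.$$

At a corrupted entry, $S_e$ has sign $\sigma_e$ and arbitrary size. We assume $0<q_1<1$.

### 4.2 Incoherence

Define $\mu\ge1$ by $\|UV^T\|_\infty=\mu\sqrt r/n$. Thus $\|R\|_\infty^2=\mu^2r/n$.

**Definition 2 (delocalization).** The sequence $L$ is delocalized if, for some constant $C_0$, both $\Pi=UU^T$ and $\Pi=VV^T$ satisfy $\max_i|\Pi_{ii}-r/n|\to0$ and

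$$\sum_{j\in I\setminus\{i\}}\Pi_{ij}^2\le C_0\Big(\frac{|I|}n+\frac1{\log^2n}\Big)\quad\text{for all }i\in[n],\ I\subseteq[n].\tag{2}$$

This holds whenever the leverage scores are $O(\log^{-2}n)$, which includes all matrices in the theorem of Candès et al. (2011). It also holds under the strong incoherence condition of Candès and Tao (2010), whenever their parameter is $O(\sqrt{n/r})$.

Some off-diagonal condition is necessary. Let $L=k^{-1}\mathbf 1_k\mathbf 1_k^T\otimes H$, where $k$ is fixed and $H$ is a normalized Hadamard matrix. Then $\mu=1$ and $r/n=1/k$. For any $\alpha>0$, some set of $k^2$ repeated entries is entirely corrupted with high probability, and PCP fails if $\sigma=-\operatorname{sign}R$.

### 4.3 Misalignment

**Definition 3 (Shi and Al Kontar, 2024).** The unique features are $\theta$-misaligned if the average of the projectors onto the column spaces of the $U_{(i),l}$ has norm at most $1-\theta$.

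### 4.4 The Threshold

Fix a tuning constant $\gamma>0$, a rank fraction $\rho\in[0,1)$, and a level $\nu\ge0$. Put $b=1-\rho$. Let $u$ have the semicircle law on $[-2,2]$, and let $\xi$ be standard normal.

For an odd function $f$, set

$$a_1(f)=b^{3/2}\,\mathbb E[uf(u)],\qquad v_1(f)=\big(b\,\mathbb Ef(u)^2-a_1(f)^2\big)^{1/2}.$$

For a function $w$, let $W$ equal $0$, $w(\xi)$, or $-\gamma$ with probabilities $q_0,q_1,q_2$, the choice being independent of $\xi$. Set

$$a_2(w)=\mathbb E[W\xi],\qquad v_2(w)=\big(\operatorname{Var}W-a_2(w)^2\big)^{1/2}.$$

**Definition 4.** Let

$$\Psi(\rho,\nu)=\max_{|f|\le1,\ |w|\le\gamma,\ \mathbb EW=\nu}\ \min\{a_1(f)-v_2(w),\ a_2(w)-v_1(f)\},\tag{3}$$

with value $-\infty$ if no $w$ is feasible. With $\sup\emptyset=0$, define

$$\rho_*=\sup\{\rho:\Psi(\rho,\sqrt\rho)>0\},\qquad \alpha_*=\sup\{\alpha:\Psi(0,0)>0\}.$$

The maximum exists by concavity and weak compactness. For given $a_1$ and $a_2$, the smallest $v_1$ and $v_2$ come from a clipped linear $f$ and a clipped affine $w$, or their limits. So (3) is a two-parameter optimization of one-dimensional integrals.

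## 5 Algorithm

For a matrix $M$ observed on a set $\mathcal O$, PCP is the convex program

$$\min_X\ \|X\|_*+\frac{\gamma}{\sqrt n}\sum_{e\in\mathcal O}|M_e-X_e|.\tag{4}$$

It *succeeds* if $L$ is its unique minimizer, and *fails* if $L$ is not a minimizer.

**Algorithm 1.**

1. Each source solves (4). It obtains $\hat L_{(i)}$ and the projector $\hat\Pi_{(i)}$ onto its column space.
2. Let $\hat\Pi_g$ project onto the eigenspace of $N^{-1}\sum_i\hat\Pi_{(i)}$ with eigenvalue one.
3. Return $\hat\Pi_g\hat L_{(i)}$, $(I-\hat\Pi_g)\hat L_{(i)}$, and the observed entries of $M_{(i)}-\hat L_{(i)}$.

## 6 Recovery Analysis

Let $\zeta_n$ be $1/n$ plus the largest absolute off-diagonal entry of $P$ and $Q$. Delocalization gives $\zeta_n\to0$.

**Theorem 5 (sharp thresholds).** Fix $\gamma,p,\alpha$.

**(a) Arbitrary rank.**

- If $L$ is delocalized and $\limsup\mu^2r/n<\rho_*$, then PCP succeeds for every fixed sign pattern.
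- For every $\rho'\in(\rho_*,1)$, PCP fails for some delocalized sequence with $\mu^2r/n\le\rho'$ and some sign pattern.

**(b) Sublinear rank.**

- If $L$ is delocalized, $r=o(n)$, and
$$\alpha<\alpha_*,\qquad \limsup\mu^2r/n<\gamma^2p^2(1-2\alpha)^2,$$
then PCP succeeds for every fixed sign pattern.
- If $\alpha>\alpha_*$ and all errors are negative, then PCP fails for every delocalized sequence with $r=o(n)$.
- If $\rho'>\gamma^2p^2(1-2\alpha)^2$ and all errors are negative, then PCP fails for some delocalized rank-one sequence with $\mu^2r/n\le\rho'$.

Each success statement holds with probability at least $1-4e^{-c/\zeta_n}$, for some $c>0$ and all large $n$. Each failure statement holds with probability tending to one.

For $\gamma=p=1$, part (b) shows that $\alpha_*$ is the optimal corruption constant in the theorem of Candès et al. Taking $f(u)=u/2$ and a nearly constant $w$ proves $\alpha_*\ge1/5$. A rough evaluation of (3), which we do not use, gives $\alpha_*\approx0.36$.

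**Corollary 6 (three components).** Suppose the sources satisfy one of the success conditions of Theorem 5 uniformly in $i$. Let $\theta>0$, and let $\log N=o(1/\zeta_n)$ for the largest $\zeta_n$ among the sources. Then Algorithm 1 recovers all components exactly with probability tending to one.

*Proof.* Apply Theorem 5 to the source with the largest failure probability, and take a union bound. The average in step 2 is then the shared projector plus an operator of norm at most $1-\theta$ on the orthogonal complement. ∎

### 6.1 Proof Sketch of Theorem 5

We use the normalizations

$$\langle A,B\rangle=n^{-2}\sum_eA_eB_e,\qquad |H|_1=n^{-2}\sum_e|H_e|,\qquad |H|_*=n^{-3/2}\|H\|_*.$$

Let $J_e$ be $\{0\}$, $[-\gamma,\gamma]$, or $\{\gamma\sigma_e\}$ when $e$ is missing, clean, or corrupted. Write $h_J(x)=\max_{y\in J}xy$. Up to the factor $n^{3/2}$, the directional derivative of (4) at $L$ is

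$$F(H)=\langle R,H\rangle+|PHQ|_*+n^{-2}\sum_eh_{J_e}(-H_e).\tag{5}$$

PCP succeeds if $F(H)>0$ for all $H\ne0$, and fails if $F(H)<0$ for some $H$. The middle term is the support function of

$$\mathcal B=\{Y:\ Y=PYQ,\ \|Y\|\le\sqrt n\}.$$

A dual certificate is therefore a point of $(R+\mathcal B)\cap\prod_eJ_e$.

**Step 1: A stationary iteration.** Let $Z^t$ behave spectrally like a standard Gaussian matrix. Applying $f$ to its singular values gives a point $R+a_1Z^t+X^t$ of $R+\mathcal B$, where $X^t$ has Gaussian entries of standard deviation $v_1$. If $v_1<a_2$ and $v_2<a_1$, applying $w$ entrywise gives a point $R+a_1Z^{t+1}+X^t$ of the box. Independent noise makes up the missing variances.

**Step 2: Averaging.** The differences between these points telescope. Their time averages nearly agree, and both constraints are convex.

**Step 3: Repair.** We replace the exceptional rows and columns by certificates built for one row or column at a time.

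**Step 4: Exactness.** Repeated truncation absorbs the remaining error. A small reserve of clean entries makes $F$ strictly positive.

**Step 5: Failure.** When $\Psi<0$, we run the same iteration with the dual solution of (3). Its time average is a descent direction.

## 7 Conclusion

The worst-case recovery region of PCP over delocalized signals is determined by the scalar problem (3). In the noiseless model (1), neither the condition number nor the size of $\theta>0$ affects recovery by Algorithm 1.

Our lower bounds concern PCP and do not apply to all algorithms. We have not treated rectangular matrices, unequal leverage scores at linear rank, or parameters exactly on the boundary.

## Appendix A. The Stationary Iteration

There are $d$ coordinates, each carrying finitely many independent standard normal variables. Two of those at coordinate $e$ form $\omega_e=(g_e,g'_e)$. The others are called *fresh*. For random vectors, $X\approx X'$ means $d^{-1}\mathbb E\|X-X'\|_2^2\to0$.

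Assume that $L$ is delocalized and $r/n\to\rho<1$. For odd $h$, let

$$\Phi_h(Z)=\sqrt n\,h\big(PZQ/\sqrt{bn}\big),$$

where $h$ acts on singular values. This map is Lipschitz in Frobenius norm when $h$ is Lipschitz. We consider two settings.

- **Matrix setting:** $d=n^2$, $\psi(Z)=\Phi_h(Z)-a_1(h)Z$ with $h$ odd and Lipschitz, and $v=v_1(h)<1$.
- **Row setting:** $d=n$, $\psi(Z)=\lambda(Q-bI)Z$, and $v^2=\lambda^2b(1-b)<1$.

Let $\varphi_e(x,\omega_e)$ be uniformly Lipschitz functions such that, for independent standard normal arguments,

$$\mathbb E\varphi_e=\mathbb E[\xi\varphi_e(\xi,\omega_e)]=0,\qquad \mathbb E\varphi_e^2\le1.\tag{6}$$

With independent fresh arrays $Z^0,G^t,\tilde G^t$, define

$$X^t=\psi(Z^t)+\sqrt{1-v^2}\,G^t,\qquad Z^{t+1}_e=\varphi_e(X^t_e,\omega_e)+\sqrt{1-\mathbb E\varphi_e^2}\ \tilde G^t_e.\tag{7}$$

**Proposition 7.** For each fixed $t$, the following hold.

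1. The squared $W_2$ distance from the law of $(X_e^t,\omega_e)$ to $\mathcal N(0,I_3)$ tends to zero on average over $e$. Consequently $\mathbb EX^t\approx0$ and $\mathbb EZ^t\approx0$.
2. In the matrix setting, $\mathbb E|\Phi_k(Z^t)|_*\to b\,\mathbb E|k(u)|$ for every odd Lipschitz $k$.
3. In the row setting, $\mathbb E\|QZ^t\|_2^2/n\to b$.

We first treat polynomial maps.

### A.1 Tensor Bounds

For a tensor $T$, let $\|T\|_\flat$ be the largest operator norm obtained by dividing its legs into two nonempty groups. The next lemma is a variant of the graph-sum bound of Mingo and Speicher (2012).

**Lemma 8.** Contract finitely many tensors, never joining two legs of the same tensor. Divide the open legs into two nonempty groups, and attach the groups to two adjacent extra vertices $\mathsf s,\mathsf t$. If the resulting graph is 2-connected, then the corresponding operator norm is at most $\prod_T\|T\|_\flat$.

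*Proof.* The vertices can be ordered from $\mathsf s$ to $\mathsf t$ so that every other vertex has an earlier and a later neighbor (Lempel et al., 1967). In this order, the network is a composition of flattenings tensored with identities. ∎

The hypothesis holds for every division if the network is a tree whose leaves all carry open legs. It also holds for a triangle with open legs on at least two vertices.

A *kernel* is a tensor $z$ with one coordinate leg, a fixed positive number of legs indexed by the Gaussian variables, and $\|z\|_\flat=O(1)$. It defines a random vector, whose $e$th entry is the Wick polynomial with coefficient tensor $z_e$. A *field* is a sum of a bounded number of such vectors.

Fields are centered and have bounded covariance operators. Their entries have bounded moments by hypercontractivity. A product of Wick polynomials is the sum over all partial contractions of their Gaussian legs. We denote the uncontracted term by $:\!\cdots\!:$.

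If $x$ and $y$ are kernels, then $z_e=x_e\otimes y_e$ is a kernel by Lemma 8. We call it *composite*. For a composite kernel,

$$\Big\|\sum_ec_ez_e\Big\|_\flat\le C\|c\|_\infty,\qquad |z_e\cdot T|\le C\|T\|_\flat,\tag{8}$$

where the dot is any complete contraction. The first bound is Lemma 8 for the path $x$, $\operatorname{diag}(c)$, $y$. The second follows by evaluating a flattening of $T$ on $x_e$ and $y_e$.

A kernel is *diffuse* if it has one Gaussian leg or if $\max_e\|z_e\|_\flat\to0$. We use two classes of fields.

- A field $Z$ is *white* if $\|\operatorname{Cov}Z-I\|_F^2=o(d)$, and each of its kernels is either composite or a linear term involving only variables at the same coordinate.
- A field $X$ is *normal* if its kernels are diffuse, $\max_{e,e'}|\operatorname{Cov}(X_e,\omega_{e'})|\to0$, and $\operatorname{Cov}X=I+E_1+E_2$ with $\|E_1\|_\infty\to0$ and $\|E_2\|_F^2=o(d)$.

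### A.2 The Entrywise Step

**Lemma 9.** Let $X$ be normal. Outside a set of $o(d)$ coordinates, $(X_e,\omega_e)$ converges in moments to $\mathcal N(0,I_3)$, uniformly in $e$. If the $\varphi_e$ are polynomials of bounded degree satisfying (6), then the second update in (7), applied to $X$, is $\approx$ a white field.

*Proof.* We use the contraction argument behind the fourth moment theorem (Nualart and Peccati, 2005). For entries $A,B_1,\dots,B_k$ of fields with diffuse kernels,

$$A\,{:}B_1\cdots B_k{:}\ =\ {:}AB_1\cdots B_k{:}\ +\sum_j\operatorname{Cov}(A,B_j)\,{:}\textstyle\prod_{l\ne j}B_l{:}\ +\,o_{L^2}(1).$$

Indeed, every other contraction splits the legs of some factor into two nonempty groups. Its Frobenius norm is at most that factor's $\flat$-norm times the Frobenius norms of the others.

This is the recursion for Gaussian Wick products. Hence joint moments are asymptotically Gaussian, and uncontracted products are asymptotically the corresponding Wick polynomials.

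Call $e$ typical if row $e$ of $E_2$ has norm below a threshold that tends to zero sufficiently slowly. All but $o(d)$ coordinates are typical. This proves the first assertion.

Expand $\varphi_e$ in Hermite polynomials, replace each by the corresponding uncontracted product, and add the fresh term. Call the result $Z$. It agrees with the update up to $o_{L^2}(1)$ at typical coordinates. By (6), there is no constant term and no term linear in $X_e$ alone. So the kernels of $Z$ have the required form.

For typical $e$, the Gaussian moment formula gives $\operatorname{Var}Z_e\to1$ and $\|c\|_\infty\to0$, where $c$ is the off-diagonal part of row $e$ of $\operatorname{Cov}Z$. Linear terms at distinct coordinates are orthogonal. Both bounds in (8) therefore give

$$\|c\|_2^2=\mathbb E\Big[Z_e\sum_{e'}c_{e'}Z_{e'}\Big]\le C\|c\|_\infty\to0.$$

The remaining rows of $\operatorname{Cov}Z$ have bounded norm, so $Z$ is white. ∎

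### A.3 The Spectral Step

Let $\mathsf M_k$ be the tensor with $k+1$ matrix legs given by

$$\mathsf M_k(A_0,\dots,A_k)=n^{-(k-1)/2}\operatorname{tr}(A_0^TA_1\cdots A_k).$$

Leg $0$ is its output. Partition its legs into at least two groups, and suppose that $c$ of the $k+1$ summation indices join different groups. Evaluation on one unit tensor for each group is at most

$$n^{1-c/2}.\tag{9}$$

To see this, note that each of the other indices is a partial trace, which costs at most $\sqrt n$ in Frobenius norm. Cauchy–Schwarz bounds the remaining contraction.

Thus $\|\mathsf M_k\|_\flat\le1$. Moreover, contracting some legs with a unit tensor leaves a tensor of $\flat$-norm at most $n^{-1/2}$, provided at least two legs remain. We absorb transposes and multiplication by $P,Q$ into $\mathsf M_k$, which preserves these bounds.

Consider sums of a field and a deterministic matrix of norm $O(\sqrt n)$. This class is closed under $(A,B)\mapsto AB/\sqrt n$. Lemma 8 handles the terms with an open Gaussian leg. For the remaining term, bounded covariance gives $\|\mathbb EAB\|=O(n)$. All normalized Schatten moments are therefore bounded in this class. By interpolation and Hölder's inequality, such products preserve $\approx$.

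**Lemma 10.** Attach kernels to the inputs of $\mathsf M_k$ and $\mathsf M_l$. Join the two outputs through a bounded deterministic operator $\mathcal W$. Match the Gaussian legs on the left bijectively with those on the right, and divide the resulting number by $d$. If some composite kernel is joined to at least two different kernels, the result is $O(n^{-1/2})$.

*Proof.* Say this kernel $z$ is on the left. Fix its coordinate $e$ and remove it, leaving a tensor $T_e$. The quantity is $d^{-1}\sum_ez_e\cdot T_e$. By (8), it suffices to show $\|T_e\|_\flat=O(n^{-1/2})$. Write $\mathsf M_k^e$ for the left tensor with that leg fixed.

Suppose first that a neighbor of $z$ is also joined to another left kernel. We check that the graph in Lemma 8 is 2-connected.

- After deleting $\mathsf M_l$, the shared neighbor connects $\mathsf s,\mathsf t$ to $\mathsf M_k^e$, and every remaining tensor connects to one of these.
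- After deleting a right kernel, another neighbor of $z$ connects $\mathsf s,\mathsf t$ to $\mathsf M_l$, and hence to everything else.
- After any other deletion, everything remains connected through $\mathsf M_l$.

Since $\|\mathsf M_k^e\|_\flat\le n^{-1/2}$, the bound follows.

Otherwise, the neighbors of $z$ have all their Gaussian legs joined to $z$. Contract $\mathsf M_k^e$, $\mathcal W$, and all other kernels. The result has bounded Frobenius norm, because $\|\mathsf M_k^e\|_F\le1$ and the other factors act as bounded operators. Insert it into $\mathsf M_l$. By (9), this leaves a tensor of $\flat$-norm $O(n^{-1/2})$. The tensor $T_e$ is the star obtained by attaching the neighbors of $z$ to it, so Lemma 8 applies. ∎

**Lemma 11.** Let $Z$ be white, and let $h$ be an odd polynomial with $v_1(h)<1$. Then the first update in (7), applied to $Z$, is $\approx$ a normal field. The expected distribution of the $n-r$ singular values of $PZQ/\sqrt{bn}$ converges in moments to that of $|u|$.

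*Proof.* Let $Z_j=PZQ$ for odd $j$, and let $Z_j$ be its transpose for even $j$. Put

$$\Theta_0=\sqrt n\,Q,\qquad \Theta_k=n^{-(k-1)/2}\,{:}Z_k\cdots Z_1{:}\,.$$

For $k\ge2$, the kernels of $\Theta_k$ are diffuse, by (9) and Lemma 8.

*Covariances.* Expand $\mathbb E\langle\Theta_k,\mathcal W\Theta_l\rangle$ for $k,l\ge1$. By Lemma 10, only matchings that pair whole kernels survive. Their sum is the value for a Gaussian matrix with covariance $\operatorname{Cov}Z$.

Replacing one copy of $\operatorname{Cov}Z$ by $I$ changes a term by $d^{-1}\operatorname{tr}((\operatorname{Cov}Z-I)B)$ for a bounded operator $B$. This is $o(1)$. The same argument applies with $Z$ in place of $\Theta_1$. Choosing $\mathcal W$ to be the difference of the covariance operators gives the following fact.

$(*)$ All covariance operators among $Z,\Theta_1,\Theta_2,\dots$ agree with those for a standard Gaussian matrix, up to $o(\sqrt d)$ in Frobenius norm.

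*A recursion.* We claim that for $k\ge1$,

$$Z_{k+1}\Theta_k/\sqrt n\approx\Theta_{k+1}+b\,\Theta_{k-1}.\tag{10}$$

The uncontracted term is $\Theta_{k+1}$. Test the deterministic term against matrices of norm $O(\sqrt n)$ and use $(*)$. This shows that it is $\approx0$ for $k\ge2$ and $\approx b\Theta_0$ for $k=1$. Likewise, $\mathbb EZ_1Z_2/\sqrt n\approx b\sqrt nP$.

Every other term has a kernel $\chi$, obtained by contracting a kernel $z$ of the new factor with a kernel $\vartheta$ of $\Theta_k$.

Suppose $z$ has both contracted and open Gaussian legs. Then it is composite. Expanding one copy of $\chi$ gives $\|\chi\|_F^2=\sum_ez_e\cdot T_e$. Here $T_e$ is a path or triangle on $\vartheta,\mathsf M_2^e,\chi$, with open legs on $\vartheta$ and $\chi$. Lemma 8 and (8) give $\|\chi\|_F^2=O(dn^{-1/2})$.

Suppose instead that all Gaussian legs of $z$ are contracted. Then $\|\chi\|_F^2/d$ is a contraction of the kind in Lemma 10, between $\vartheta$ and the product of $z^T$ and $\chi$. It is negligible unless $z$ is paired completely with the kernel of a single factor $Z_j$.

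- If $j<k$, a matrix of Frobenius norm $O(n)$ is inserted into two nonadjacent legs of $\mathsf M_{k+1}$. By (9) with $c=4$, we get $\|\chi\|_F=O(1)$, which is negligible.
- The terms with $j=k$ sum to $n^{-1}\mathbb E[Z_{k+1}Z_k]\Theta_{k-1}\approx b\Theta_{k-1}$.

This proves (10).

*Conclusion.* By (10), $\Phi_h(Z)\approx\sum_{k\text{ odd}}c_k\Theta_k$, with the same coefficients as for a standard Gaussian matrix $G$. Together with $(*)$, this gives the singular value moments. Orthogonal invariance and the quarter-circle law give

$$\operatorname{Cov}\Phi_h(G)=\big(b^{-1}\mathbb Eh^2+o(1)\big)P\otimes Q,\qquad \operatorname{Cov}(\Phi_h(G),G)=\big(b^{-2}a_1(h)+o(1)\big)P\otimes Q.$$

In particular $c_1=a_1(h)/b^2$, so

$$\psi(Z)\approx c_1(P\otimes Q-b^2I)Z+\sum_{k\ge3}c_k\Theta_k.$$

All entries of $P\otimes Q-b^2I$ are $o(1)$. By (8), the first term is diffuse, and its covariances with $\omega$ are uniformly $o(1)$. The other terms are diffuse and orthogonal to $\omega$. Finally, $(*)$ gives covariance $v_1(h)^2I$ up to the two permitted errors. ∎

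### A.4 Proof of Proposition 7

In the row setting, the entries of $Q-bI$ and of $(Q-bI)^2-b(1-b)I$ are $o(1)$. So (8) shows directly that the first update takes white fields to normal fields.

We show by induction that $Z^t$ and $X^t$ can be approximated arbitrarily well by white and normal fields, in limiting average mean square. The field $Z^0$ is white.

At each step, Lipschitz continuity lets us replace the input by its approximation. We then replace $h$ by an odd polynomial that is close in $L^2(u)$, or $\varphi_e$ by a Hermite truncation. These truncations preserve (6). Their errors are uniformly small because the $\varphi_e$ are uniformly Lipschitz.

The moment convergence in Lemmas 9 and 11 transfers these $L^2$ errors to the actual inputs. The same lemmas then complete the induction. All three assertions pass to the limit by Lipschitz continuity. ∎

## Appendix B. Proof of Success

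A *line* is a row or a column. We write $D^{>s}$ for the matrix with entries $(|D_e|-s)_+$. The following is the general form of the success statements.

**Theorem 12.** Let $L$ be delocalized with $r/n\to\rho<1$. Suppose that

1. $\limsup\|R\|_\infty<\gamma(q_1-q_2)$;
2. the lines of $R^{>\nu}$ have Euclidean norm $o(\sqrt n)$, uniformly;
3. $\Psi(\rho,\nu)>0$.

Then, for every fixed sign pattern, PCP succeeds with probability at least $1-4e^{-c/\zeta_n}$ for large $n$.

Def 4 and condition 3 force $\nu<\gamma(q_1-q_2)$, since a feasible $w$ must be nonconstant. Define the norm

$$\mathcal N(H)=|PHQ|_*+|H|_1,$$

and let $\mathcal N^*$ be its dual. Then $\mathcal N^*(D)\le\|D\|_\infty$. If $D=PDQ$, then also $\mathcal N^*(D)\le\|D\|/\sqrt n$.

### B.1 Absorbing Small Errors

The repeated truncation below is related to that of Lyubarskii and Vershynin (2010).

**Lemma 13.** Fix $K,s>0$ and a sufficiently small $\beta>0$. Let $D$ be a $K$-Lipschitz matrix function of standard Gaussians, with $\|\mathbb ED\|_\infty\le s$. Suppose every line of $D^{>s}$ has expected squared norm at most $\beta s^2n/4$. Then

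$$\mathbb E\mathcal N^*(D)\le5s+CK\beta^{1/8}+o(1).$$

Here $C$ and the allowed range of $\beta$ depend only on $C_0$ and $b$.

*Proof.* Let $\phi(\beta)$ be the largest value of $\mathbb E\mathcal N^*(A\circ G)$ over zero-one matrices $A$ with at most $\beta n$ ones in each line. Here $G$ is standard Gaussian and $\circ$ is the entrywise product.

Soft-threshold $D$ at $2s$. The removed part has entries at most $2s$, and the mean of the remainder has entries at most $3s$. The derivative of the remainder is that of $D$, multiplied by the mask $A_e=1\{|D_e|>2s\}$.

By Gaussian concentration, every line of $A$ has at most $\beta n$ ones, except with probability $2n\exp(-\beta s^2n/8K^2)$. Lemma 16(a) therefore gives

$$\mathbb E\mathcal N^*(D)\le5s+2K(\phi(\beta)+1/n)\tag{11}$$

for large $n$, whenever $\beta s^2/K^2\ge n^{-1/2}$.

It remains to prove $\phi(\beta)\le C\beta^{1/8}$, which we do for all small $\beta\ge\log^{-4}n$. Put $B_{ij}=A_{ij}G_{ij}/(P_{ii}Q_{jj})$, and write

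$$A\circ G=PBQ+D'.$$

Lemma 16(b) gives $\mathbb E\mathcal N^*(PBQ)\le C\sqrt\beta$. The matrix $D'$ is a bounded linear function of $G$, and $D'_e$ does not involve $G_e$. By (2), its entries have variance at most $C(\beta+\log^{-2}n)$.

If $\beta\le\log^{-2}n$, then $\mathbb E\|D'\|_\infty\le C\log^{-1/2}n\le C\beta^{1/8}$.

For larger $\beta$, Gaussian tails allow us to apply (11) to $D'$, with threshold $\beta^{1/4}$ and density $\beta^2$. This gives

$$\phi(\beta)\le C\beta^{1/4}+C\phi(\beta^2).$$

Induction on the number of squarings proves the bound for all sufficiently small $\beta$. ∎

### B.2 An Approximate Certificate

For $\varepsilon>0$, consider the harder model with missing and corruption probabilities $q_0/(1-\varepsilon)$ and $q_2/(1-\varepsilon)$. Generate its intervals $J_e^0$ from $g_e$, using three consecutive ranges for missing, clean, and corrupted entries. Let $F_0$ be (5) for this model. It does not depend on $g'$.

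**Lemma 14.** There are $\varepsilon,\kappa>0$ such that

$$\mathbb E\sup_{\mathcal N(H)\le1}\big[\kappa\langle g',H\rangle-F_0(H)\big]\to0.$$

*Proof.* A *pair* $(Y,W)$ is a function of $\omega$ with $Y\in\mathcal B$ and $W_e\in J_e^0$. Its *defect* is

$$D=W+\kappa g'-R-Y.$$

Every pair satisfies $\kappa\langle g',H\rangle-F_0(H)\le\langle D,H\rangle$. So it suffices to make $\mathbb E\mathcal N^*(D)$ arbitrarily small.

**Step 1: Scalar functions.** Choose Lipschitz $f,w$ feasible in (3), with $a_1(f)>v_2(w)$ and $a_2(w)>v_1(f)$. For small $\varepsilon$, these inequalities and condition 1 persist in the harder model. The mean constraint is restored by mixing $w$ slightly with the constant $\gamma$. For the rest of this proof, the $q_i$ refer to the harder model.

Put $a=a_1(f)$ and $\kappa^2=(a^2-v_2(w)^2)/2$. Fix $\eta>0$.

Lemma 15(a) provides a function $w_e$ for the sign $\sigma_e$, with mean equal to $R_e$ clipped to $[-\nu,\nu]$. On two short intervals at the ends of the clean range, interpolate linearly between $w_e$ and the forced values. This gives uniformly Lipschitz functions $W_e(x,g_e)\in J_e^0$.

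The number $a'=\mathbb E[\xi W_e(\xi,g_e)]$ does not depend on $e$. If the intervals are short enough, then

$$a'>v_1(f),\qquad \operatorname{Var}W_e-a'^2+\kappa^2\le a^2,$$

and $m_e=\mathbb EW_e(\xi,g_e)$ is within $\eta$ of the clipped $R_e$.

**Step 2: Time averages.** Run (7) with

$$h=f/a',\qquad \varphi_e=\big(W_e(x,g_e)-m_e+\kappa g'_e-a'x\big)/a.$$

Average $\Phi_f(Z^t)$ and $W_e(X^t_e,g_e)$ over $0\le t<T$, and take conditional expectations given $\omega$. This gives a pair $(\bar Y,\bar W)$ with Lipschitz constant at most $C_\eta^T$. The additive fresh terms vanish and the sum telescopes, so

$$D=m-R+\frac aT\,\mathbb E[Z^T\mid\omega].$$

By Proposition 7, $Z_e^T$ is close in $W_2$, on average over $e$, to a centered Lipschitz function of Gaussians. Its Lipschitz constant does not depend on $T$. Put $\tau=C_\eta e^{-c_\eta T^2}$ and

$$\operatorname{err}_e(D)=\big(\|D_e^{>2\eta}\|_{L^2}-\tau\big)_+.$$

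Call a pair *good* on a set of entries if the average of $\operatorname{err}_e^2$ over that set is $o(1)$. For suitable constants, condition 2 shows that $(\bar Y,\bar W)$ is good on the whole matrix.

Proposition 7 also gives $\mathbb E\bar Y\approx0$. Hence projecting off a deterministic left subspace of dimension $o(n)$ makes $\|\mathbb E\bar Y\|=o(\sqrt n)$. We do this. It preserves membership in $\mathcal B$, and it preserves goodness because $\|\bar Y\|\le\sqrt n$.

For each row $i$, repeat the construction in the row setting, with $(a/b)QZ$ in place of $\Phi_f(Z)$. This is allowed because

$$a^2(b^{-1}-1)\le a^2(b^{-2}-1)\le v_1(f)^2<a'^2.$$

We obtain a vector $y_i\in\operatorname{range}Q$ and a vector of interval values, which together are good on row $i$. Both depend only on the variables $\omega$ in that row. Subtract from $y_i$ its mean, which has norm $o(\sqrt n)$. Since $a\le b$, we have $\mathbb E\|y_i\|_2^2\le(b+o(1))n$.

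These estimates are uniform in $i$, because Proposition 7 applies to every sequence of rows. Construct vectors for the columns in the same way.

**Step 3: Repairing prescribed lines.** Let $I$ and $I'$ be deterministic sets of $o(n)$ rows and columns. We construct a pair that is good on the whole matrix and uniformly good on each of these lines.

Write $\operatorname{clip}$ for truncation of singular values at one. Put

$$O=\operatorname{clip}(P_{\cdot I}/\sqrt b),\qquad O'=\operatorname{clip}(Q_{\cdot I'}/\sqrt b).$$

With $\Gamma=P_{II}/b$, the rows of $O$ in $I$ form the matrix $\sqrt b\min(\Gamma,\Gamma^{1/2})$, where the function acts on eigenvalues. By delocalization, all rows of $\Gamma-I$ have norm $o(1)$. Since $|\min(x,\sqrt x)-1|\le|x-1|$,

$$O^T\mathbf e_i=\sqrt b\,\mathbf e_i+o(1)\qquad\text{uniformly for }i\in I.\tag{12}$$

The same holds for $O'$.

Let $A$ have columns $y_i/\sqrt{bn}$, $i\in I$, and let $A'$ be the corresponding matrix for $I'$. The columns of $A$ are independent and centered, so $\mathbb E\|Ax\|_2^2\le1+o(1)$ for each fixed unit vector $x$. The same holds for $A'$. Both matrices are $O(n^{-1/2})$-Lipschitz. Gaussian concentration on nets of dimension $o(n)$ gives

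$$\|A\|,\|A'\|\le1+o(1),\qquad \|O^TA'\|,\|O'^TA\|=o(1),$$

with errors measured in $L^2$. The Gaussian Poincaré inequality also gives $\mathbb E\|A^Tx\|_2^2+\mathbb E\|A'^Tx\|_2^2=o(1)$, uniformly over fixed unit vectors $x$.

Define $\Lambda_1=\operatorname{clip}[O,A']$ and $\Lambda_2=\operatorname{clip}[A,O']$. Clipping changes these matrices by $o(1)$ in operator norm. Set

$$Y=\sqrt n\,\Lambda_1\Lambda_2^T+(P-\Lambda_1\Lambda_1^T)\,\bar Y\,(Q-\Lambda_2\Lambda_2^T).$$

This matrix has the following properties.

- It belongs to $\mathcal B$. This follows from Cauchy–Schwarz and the inequality $\|\Lambda_1^Tx\|_2^2+\|(P-\Lambda_1\Lambda_1^T)x\|_2^2\le\|x\|_2^2$, together with its analogue for $\Lambda_2$.
- Its Lipschitz constant is $O(C_\eta^T)$.
- The difference $Y-\bar Y$ has rank $o(n)$, so $Y\approx\bar Y$.
- For $i\in I$, (12) gives $\|(P-\Lambda_1\Lambda_1^T)\mathbf e_i\|_2^2\le P_{ii}-\|\Lambda_1^T\mathbf e_i\|_2^2=o(1)$. Thus row $i$ of $Y$ is $y_i^T+o(\sqrt n)$. The same holds for columns in $I'$.
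- We have $\|\mathbb EY\|=o(\sqrt n)$. Indeed, between fixed unit vectors, $Y$ agrees up to $o(\sqrt n)$ with
$$\sqrt n(OA^T+A'O'^T)+(P-OO^T)\bar Y(Q-O'O'^T).$$

Define $W$ by the row constructions on $I$, the column constructions on the rest of $I'$, and $\bar W$ elsewhere. The pair has the required goodness.

We make one further change, wherever $|\mathbb EW_e-R_e|>2\eta$. There we replace $W_e$ by a Lipschitz function of $g_e$ with values in $J_e^0$ and mean within $\eta$ of $R_e$. Condition 1 permits this, using the clean value $(R_e-\gamma\sigma_eq_2)/q_1$.

By Proposition 7 and condition 2, this changes a fraction $o(1)$ of the matrix and of each prescribed line. Goodness is preserved, and now $\|\mathbb EW-R\|_\infty\le2\eta$.

**Step 4: Making every line nearly good.** A pair that is good on the whole matrix is uniformly good on all but $o(n)$ lines. Start with $I=I'=\emptyset$. Construct a pair, add its exceptional lines to $I$ and $I'$, and repeat a fixed number $\ell$ of times.

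Each line is exceptional at most once. On every line, every defect has bounded mean square. Since $\operatorname{err}_e$ is convex, the average of the $\ell$ pairs has root mean square error at most $C/\ell+o(1)$ on every line.

Take $\ell\ge C/\tau$. For the averaged pair, put $D'=D+\mathbb EY$. Then $\|\mathbb ED'\|_\infty\le2\eta$, and every line of $(D')^{>2\eta}$ has expected squared norm at most $9\tau^2n$ for large $n$. Also $\mathcal N^*(\mathbb EY)=o(1)$. For large $T$, Lemma 13 gives

$$\limsup_n\mathbb E\mathcal N^*(D)\le10\eta+C\,C_\eta^T(\tau/\eta)^{1/4}.$$

Let $T\to\infty$ and then $\eta\to0$. ∎

### B.3 Proof of Theorem 12

Starting from the harder model, make each entry clean with probability $\varepsilon$, using independent indicators $s_e$. This produces the original model, and

$$F(H)=F_0(H)+n^{-2}\sum_es_e\big(\gamma|H_e|-h_{J_e^0}(-H_e)\big)\ge F_0(H).$$

Condition 1 gives $\langle R,H\rangle+|PHQ|_*+\gamma|H|_1\ge c_0\mathcal N(H)$ for some $c_0>0$. Therefore

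$$\mathbb E_sF(H)\ge(1-\varepsilon)F_0(H)+\varepsilon c_0\mathcal N(H).$$

Fix $\eta>0$, and let $\mathcal D=\{H:\mathcal N(H)\le1,\ F_0(H)\le\eta\}$. By Lemma 14, with probability tending to one over $g$,

$$\inf_{\mathcal D}F_0\ge-o(1),\qquad \mathbb E_{g'}\sup_{H\in\mathcal D}\langle g',H\rangle\le(\eta+o(1))/\kappa.$$

Lemma 16(c) and Markov's inequality now give, with probability at least $1/2$,

$$F(H)\ge\varepsilon c_0\mathcal N(H)-C\eta/\kappa-o(1)\qquad\text{for all }H\in\mathcal D.$$

On the rest of the unit ball, $F\ge F_0>\eta$. For small fixed $\eta$, the variable $\Delta=\min_{\mathcal N(H)=1}F(H)$ therefore has median at least $\eta$.

Finally,

$$\|PHQ\|_F^2\ge(b^2-o(1))\|H\|_F^2-\zeta_n\Big(\sum_e|H_e|\Big)^2.$$

Hence $\mathcal N(H)\le1$ implies $\|H\|_F\le Cn^2\sqrt{\zeta_n}$. It follows that $\Delta$ is a concave $C\sqrt{\zeta_n}$-Lipschitz function of the endpoints of the independent intervals $J_e$. Lemma 16(d) completes the proof. ∎

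### B.4 The Success Statements of Theorem 5

For (a), choose $\rho'>\limsup\mu^2r/n$ with $\Psi(\rho',\sqrt{\rho'})>0$, and take $\nu=\sqrt{\rho'}$. Conditions 1 and 2 of Theorem 12 hold. Every subsequence has a further subsequence on which $r/n\to\rho<\rho'$, and there Lemma 15(b) gives condition 3. The probability bound follows for the whole sequence.

For (b), take $\rho=\nu=0$. The squared norms of the lines of $R$ are $n$ times the leverage scores, which are $o(1)$. Lemma 15(c) gives condition 3. It also forces $\alpha<1/2$, so the assumed bound on $\mu^2r/n$ is condition 1. ∎

## Appendix C. Proof of Failure

### C.1 A Descent Direction

Let $L$ be delocalized, and let $\sigma=-E$ for a sign matrix $E$. We consider two situations.

- The flat case: $r/n=\rho$, $\nu=\sqrt\rho$, and $R=\nu E$.
- The sublinear case: $r=o(n)$, $\rho=\nu=0$, and $E$ is the all-ones matrix.

In both, $|PEQ|_*\to0$ and $\langle R,E\rangle\to\nu$. We show that $\Psi(\rho,\nu)<0$ implies failure.

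Let $J(g)$ be $\{0\}$, $[-\gamma,\gamma]$, or $\{-\gamma\}$ with probabilities $q_0,q_1,q_2$. Define the positive semidefinite form $[f,h]=b\,\mathbb E[fh]-a_1(f)a_1(h)$. Consider

$$c\big(a_1(f)-\mathbb E[W\varphi]\big)+s\big(\mathbb E[W\xi]-[f,h]\big)+\lambda(\mathbb EW-\nu).$$

The primal variables are an odd $f$ with $|f|\le1$ and a function $W(\xi,g)\in J(g)$. The dual variables are $c,s\ge0$ with $c+s=1$, a real $\lambda$, an odd Lipschitz $h$ with $v_1(h)<1$, and a Lipschitz $\varphi(\xi,g)$ satisfying (6).

The sup-inf equals $\Psi$. Additional dependence of $W$ on $g$ can only increase its variance. The expression is affine in the primal variables, whose domain is convex and weakly compact. It is linear in $(c,s,\lambda,c\varphi,sh)$, which ranges over a convex set.

By the minimax theorem, some dual choice makes the supremum negative. Evaluating that supremum gives

$$\delta:=b\,\mathbb E|k(u)|+\mathbb Eh_{J(g)}(s\xi-c\varphi+\lambda)-\lambda\nu<0,$$

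where $k(u)=(c+sa_1(h))\sqrt b\,u-sh(u)$.

Generate $J_e=E_eJ(g_e)$. Run (7) with this $h$ and with $\varphi_e(x,\omega_e)=E_e\varphi(E_ex,g_e)$. Put

$$H^t=cZ^t-s\psi(Z^t)-\lambda E,\qquad \tilde H^t_e=c\varphi_e(X^t_e,\omega_e)-sX^t_e-\lambda E_e.$$

Since $PH^tQ=\Phi_k(Z^t)-\lambda PEQ$, Proposition 7 gives

$$\mathbb E\Big[\langle R,H^t\rangle+|PH^tQ|_*+n^{-2}\sum_eh_{J_e}(-\tilde H^t_e)\Big]\to\delta.$$

Let $H$ and $\tilde H$ be the conditional expectations, given $g$, of the averages over $0\le t<T$. Then

$$\tilde H-H=\frac cT\,\mathbb E[Z^T\mid g].$$

Convexity gives $\mathbb EF(H)\le\delta+\gamma/T+o(1)$, and $\mathbb E\|H\|_F^2=O(n^2)$.

Fix a large $T$, and let $\Delta'=\min_{\|H\|_F\le n}F(H)\le0$. By Cauchy–Schwarz, $\mathbb E\Delta'^2$ is bounded away from zero. The variable $\Delta'$ is concave and $O(1/n)$-Lipschitz in the interval endpoints. Lemma 16(d) therefore gives $\Delta'<0$ with probability tending to one.

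### C.2 The Failure Statements of Theorem 5

For (a), choose $\rho=s/k\in(\rho_*,\rho')$, where $s$ is an integer and $k$ is a power of two. Lemma 15(b) implies $\Psi(\rho,\sqrt\rho)<0$. It remains to construct the flat case.

For $m$ a power of four, $\mathbb R^m$ has $m/2+1$ mutually unbiased orthonormal bases (Calderbank et al., 1997). Vectors from different bases have inner product $\pm m^{-1/2}$. Let the rows of $B_1,\dots,B_k,C_1,\dots,C_k$ be $2k$ of these bases.

Let $(t_{il})$ be a $k\times k$ Hadamard matrix, and let $\mathsf S$ be the cyclic shift on $s$ points. Define the block columns

$$U_l=k^{-1/2}(t_{il}B_i)_{i\le k},\qquad V_l=k^{-1/2}(t_{il}C_i)_{i\le k},$$

and put

$$L=\sum_{l=1}^sU_lV_l^T\otimes\mathsf S^l.$$

We have $U_l^TU_{l'}=V_l^TV_{l'}=\delta_{ll'}I$. Thus $L$ is a partial isometry of size $n=skm$ and rank $s^2m=\rho n$. The summands have disjoint supports, so every entry of $L$ is $\pm\sqrt{\rho/n}$.

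The projector $LL^T=\sum_lU_lU_l^T\otimes I$ has diagonal $\rho$ and off-diagonal entries $O(n^{-1/2})$. The same holds for $L^TL$. Hence $L$ is delocalized, and Section C.1 applies.

For (b), $\alpha>\alpha_*$ implies $\Psi(0,0)<0$ by Lemma 15(c). Section C.1 again applies.

For the last statement, take $L=\mathbf 1_K\mathbf 1_K^T$ with $|K|=\lceil\sqrt{n/\rho'}\rceil$. This sequence is delocalized and has $\mu^2r/n\le\rho'$. With all errors negative, the law of large numbers gives

$$F(-L)/|L|_1\to\gamma p(1-2\alpha)-\sqrt{\rho'}<0.$$

This completes the proof of Theorem 5. ∎

## Appendix D. Auxiliary Lemmas

**Lemma 15.**

**(a)** Let $w$ be feasible in (3), $|m|\le\nu$, and $\sigma=\pm1$. If the corrupted value $-\gamma$ is replaced by $\gamma\sigma$, there is a function bounded by $\gamma$ that gives mean $m$, the same $a_2$, and no larger $v_2$. Its Lipschitz constant is at most that of $w$.

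**(b)** If $\Psi(\rho',\nu')\ge0$ and $\nu'>0$, then $\Psi(\rho,\nu)>0$ for all $\rho<\rho'$ and $\nu\le\nu'$.

**(c)** If $\Psi(0,0)\ge0$ at corruption rate $\alpha'$, then $\Psi(0,0)>0$ at every $\alpha<\alpha'$.

*Proof.* (a) Multiply the even part of $w$ by

$$\frac{m-\gamma\sigma q_2}{\nu+\gamma q_2}\in[-1,1],$$

reading $0/0$ as one. The result is a convex combination of $w(x)$ and $-w(-x)$, with the required mean and correlation. Its variance on clean entries does not increase. The rest of $\operatorname{Var}W$ is

$$(m-\gamma\sigma q_2)^2/q_1+\gamma^2q_2-m^2,$$

which is largest at $m=\nu$, $\sigma=-1$.

(b) Take maximizers $f,w$. The variable $W$ is bounded and nonconstant, so $a_1\ge v_2>0$. On passing to $\rho$, multiply $f$ by $((1-\rho')/(1-\rho))^{3/2}<1$. This preserves $a_1$ and strictly decreases $v_1$. A slightly larger multiplier makes both inequalities in (3) strict. Use (a) to change the mean.

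(c) Take maximizers at $\alpha'$. Feasibility forces $\alpha'\le1/2$. Reclassify some corrupted entries as clean, and average $W$ over the enlarged clean class, conditionally on $\xi$. This preserves the mean and $a_2$, and strictly decreases $v_2$.

If $v_1>0$, shrink $f$ slightly. Otherwise, mix $w$ slightly with a feasible function having $a_2>0$, which exists because $\alpha<1/2$. Both inequalities become strict. ∎

**Lemma 16 (standard tools).** Below, $G$ is standard Gaussian and independent of the other variables.

**(a)** (Maurey–Pisier; see Pisier, 1986.) For a Lipschitz map $D$ of a standard Gaussian vector $\omega$ and any norm,

$$\mathbb E\|D-\mathbb ED\|\le\tfrac\pi2\,\mathbb E\|\nabla D(\omega)G\|.$$

Also, by Jensen's inequality, a centered Gaussian vector with covariance at most $K^2I$ has expected seminorm at most that of $KG$.

**(b)** (Bandeira and van Handel, 2016.) For a deterministic $n\times n$ matrix $A$ whose lines have norm at most $s$,

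$$\mathbb E\|A\circ G\|\le C\big(s+\|A\|_\infty\sqrt{\log n}\big).$$

**(c)** (Symmetrization and contraction; Ledoux and Talagrand, 1991.) If the $s_e$ are independent indicators and the $u_e$ are $K$-Lipschitz with $u_e(0)=0$, then

$$\mathbb E\sup_{H\in\mathcal D}\sum_e(\mathbb Es_e-s_e)u_e(H_e)\le CK\,\mathbb E\sup_{H\in\mathcal D}\sum_eG_eH_e.$$

**(d)** (Talagrand, 1995.) A concave $K$-Lipschitz function of independent random vectors, each supported on a set of diameter at most $s$, differs from its median by at least $t$ with probability at most $4\exp(-t^2/4K^2s^2)$.
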